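\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hilbert}{\mathcal{H}}
\DeclareMathOperator{\relint}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Identification of Active Subfunctions in Finite-Max Minimisation via a Deletion Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
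\maketitle

\begin{abstract}
Ras, Tam and Uteda showed that the active subfunctions at a nondegenerate minimiser of a convex finite-max function can be identified in finitely many iterations, provided the multiplier is unique. We give a short, self-contained proof of their results. The hypotheses imply that deleting any one active subfunction lowers the optimal value. For exact subgradients, identification then follows from a single subgradient inequality. For $\varepsilon$-subgradients, it follows from a single convex combination, which replaces the Br{\o}ndsted--Rockafellar theorem. No subsequences or auxiliary sequences of points are needed. The proof also reduces the identification tolerance from $\varepsilon^{(p-1)/p}$, where $p>1$, to the optimal order $\varepsilon$.
\end{abstract}

{\small\noindent\textbf{Keywords.} finite max functions $\cdot$ support identification $\cdot$ $\varepsilon$-subdifferential $\cdot$ support constraints}

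\section{Introduction}
Let $f_1,\dots,f_N$ be convex, continuously differentiable, real-valued functions on a finite dimensional real Hilbert space $\Hilbert$, and put $I:=\{1,\dots,N\}$. This paper concerns the problem
\begin{equation}\label{eq:minmax}
\min_{x\in\Hilbert}f(x),\qquad f(x):=\max_{i\in I}f_i(x),
\end{equation}
together with its saddle reformulation over the probability simplex $\Delta^N$,
\begin{equation}\label{eq:saddle}
\min_{x\in\Hilbert}\max_{y\in\Delta^N}\phi(x,y),\qquad \phi(x,y):=\sum_{i\in I}y_if_i(x).
\end{equation}
A subfunction $f_i$ is \emph{active} at $x$ if $f_i(x)=f(x)$. Given a sequence converging to a minimiser $x^*$, one would like to read off the subfunctions active at $x^*$ after finitely many terms.

\paragraph{Identification of active subfunctions.}
Finite identification has a long history in constrained optimisation \cite{BM,Wright,FFK} and in nonsmooth optimisation \cite{HL}. It has also been obtained from the output of bundle methods \cite{DSS} and, with nonasymptotic bounds, for degenerate primal-dual problems \cite{Diaz}.

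For problem~\eqref{eq:minmax}, Ras, Tam and Uteda \cite{RTU} proved three results under the assumptions that $x^*$ is nondegenerate and has a unique multiplier. The first says that the iterates eventually have the correct active set exactly when they admit subgradients tending to zero \cite[Theorem~4.2]{RTU}. The second recovers the active set from $\varepsilon$-subgradients \cite[Theorem~4.4]{RTU}, and the third recovers it from any sequence converging to a saddle point of \eqref{eq:saddle} \cite[Corollary~4.5]{RTU}. Their proof of the first result passes to a subsequence with constant active set, and then to a further subsequence with convergent multipliers. For the second, they use the Br{\o}ndsted--Rockafellar theorem to construct a nearby sequence with small exact subgradients, apply the first result to it, and return to the iterates by a Lipschitz estimate. The third is deduced from the second.

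The statement about exact subgradients is also covered by earlier general theory. Lewis and Wright \cite[Theorem~2.2 and Corollary~5.2]{LW} treat composite problems, again by extracting convergent subsequences of multipliers. Drusvyatskiy and Lewis \cite[Corollary~5.5]{DL} describe the locally minimal identifiable set of a finite-max function through a chain rule for identifiable sets. Lewis and Tian \cite[Example~2.5]{LT} record the limiting lower bound on the slope outside this set.

\paragraph{Our Contributions.}
We prove all three results of \cite{RTU} by an argument which never represents the given subgradients in terms of multipliers. The assumptions are used at $x^*$ alone, to find for each active index $i$ a point $z_i$ at which every other subfunction is below the optimal value. If $f_i$ is inactive at $x$, then $f$ looks near $x$ like the maximum of the other subfunctions. The subgradient inequality between $x$ and $z_i$ therefore prevents any subgradient at $x$ from being small. For $\varepsilon$-subgradients, we use one point of the segment $[x,z_i]$ in place of $z_i$. This removes both subsequence extractions, the Br{\o}ndsted--Rockafellar theorem, the nearby sequence and the Lipschitz estimate. The only tool from subdifferential calculus is the max rule, whose short proof we include.

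The ingredients have classical sources. An index whose deletion lowers the optimal value is the finite-max version of a \emph{support constraint} in the sense of Calafiore and Campi \cite{CC}. Taking a convex combination with a strictly feasible point is the device behind Robinson's error bound \cite{Robinson}. The estimate used for saddle sequences is the usual approximate form of complementary slackness. Two easy steps, marked below, are the same as in \cite{RTU}. What we add is the use of deletion to prove identification, and the resulting inequalities \eqref{eq:exact} and~\eqref{eq:key}.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:essential} produces the points $z_i$, and Section~\ref{sec:identification} proves the three identification results.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation \& Definitions.}
For $\varepsilon\geq0$, the \emph{$\varepsilon$-subdifferential} of $f$ at $x$ is
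$$\partial_\varepsilon f(x):=\{\xi\in\Hilbert\colon f(u)\geq f(x)+\langle\xi,u-x\rangle-\varepsilon\ \ \forall u\in\Hilbert\},$$
and $\partial f:=\partial_0f$. We write $\relint$ for the relative interior, $e_i$ for the $i$th coordinate vector of $\mathbb{R}^N$, and $\supp y:=\{i\in I\colon y_i\neq0\}$. For $i\in I$ and $\sigma\geq0$, set
$$r_i(x):=f(x)-f_i(x),\qquad I_\sigma(x):=\{i\in I\colon r_i(x)\leq\sigma\},\qquad f_{-i}(x):=\max_{j\neq i}f_j(x).$$
Thus $I(x):=I_0(x)$ is the active set at $x$. When $N=1$, we have $r_1\equiv0$ and there is nothing to identify, so we take $N\geq2$ wherever $f_{-i}$ appears.

The following rule is standard (see, \emph{e.g.}, \cite[Theorem~18.5]{BC}). We apply it to both $f$ and $f_{-i}$.

\begin{lemma}[Max rule]\label{lem:max}
For every $x\in\Hilbert$, we have $\partial f(x)=\conv\{\nabla f_j(x)\colon j\in I(x)\}$.
\end{lemma}
\begin{proof}
If $j\in I(x)$, then $f(u)\geq f_j(u)\geq f(x)+\langle\nabla f_j(x),u-x\rangle$ for all $u$. Since $\partial f(x)$ is convex, it contains the stated hull. If $\xi$ is outside the hull, then separation gives $d\in\Hilbert$ with $\langle\nabla f_j(x),d\rangle<\langle\xi,d\rangle$ for all $j\in I(x)$. For small $t>0$, we then have $f_j(x+td)<f(x)+t\langle\xi,d\rangle$ for all $j\in I$, by differentiability if $j$ is active and by continuity otherwise. Hence $\xi\notin\partial f(x)$.
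\end{proof}

\section{Multipliers and Essential Subfunctions}\label{sec:essential}

Let $\Lambda(x^*)$ be the set of \emph{multipliers} at $x^*$, that is, those $y\in\Delta^N$ for which $(x^*,y)$ is a saddle point of \eqref{eq:saddle}. This means that $y$ maximises the linear function $\phi(x^*,\cdot)$ over $\Delta^N$, and that $x^*$ minimises the differentiable convex function $\phi(\cdot,y)$. Writing out these two conditions gives
\begin{equation}\label{eq:Lambda}
\Lambda(x^*)=\Big\{y\in\Delta^N\colon \supp y\subseteq I(x^*),\ \ \sum_{j\in I}y_j\nabla f_j(x^*)=0\Big\}.
\end{equation}
By the max rule, this set is nonempty if and only if $0\in\partial f(x^*)$, that is, $x^*\in\argmin f$.

Fix $x^*\in\argmin f$. We call $i\in I$ \emph{essential} if there is a point $z_i\in\Hilbert$ such that
\begin{equation}\label{eq:essential}
\delta_i:=f(x^*)-f_{-i}(z_i)>0.
\end{equation}

\begin{lemma}\label{lem:delete}
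Let $x^*\in\argmin f$ and $i\in I(x^*)$.
\begin{enumerate}[(a)]
\item If $0\in\relint\partial f(x^*)$, then $y_i>0$ for some $y\in\Lambda(x^*)$.
\item If $y_i>0$ for every $y\in\Lambda(x^*)$, then $i$ is essential.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The segment from $\nabla f_i(x^*)$ to $0$ can be prolonged within $\partial f(x^*)$. So, by the max rule, $-s\nabla f_i(x^*)=\sum_jw_j\nabla f_j(x^*)$ for some $s>0$ and some $w\in\Delta^N$ supported in $I(x^*)$. Take $y=(w+se_i)/(1+s)$.

(b) If $i$ is not essential, then $f_{-i}\geq f(x^*)$ everywhere. Since $f_{-i}\leq f$, the point $x^*$ minimises $f_{-i}$, with value $f(x^*)$. The max rule for $f_{-i}$ then expresses $0$ as a convex combination of the gradients $\nabla f_j(x^*)$ with $j\in I(x^*)\setminus\{i\}$. This is a multiplier with $y_i=0$.
\end{proof}

\section{Active Set Identification}\label{sec:identification}

The hypotheses are those of \cite[Assumption~4.1]{RTU}.

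\begin{assumption}
For a minimiser $x^*$ of $f$, we refer to the following conditions.
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} (Nondegeneracy) $0\in\relint\partial f(x^*)$.
\item\label{A2} (Uniqueness) $\Lambda(x^*)$ has exactly one element.
\end{enumerate}
\end{assumption}

When both hold, Lemma~\ref{lem:delete} shows that the unique multiplier is positive on $I(x^*)$, and hence that \emph{every $i\in I(x^*)$ is essential}. We then fix $z_i$ and $\delta_i$ as in \eqref{eq:essential} for each such $i$.

Inactive indices are excluded by continuity alone. Indeed, $r_j(x^*)>0$ for $j\notin I(x^*)$, so
\begin{equation}\label{eq:easy}
x^k\to x^*,\quad 0\leq\sigma_k\to0\quad\implies\quad I_{\sigma_k}(x^k)\subseteq I(x^*)\ \text{ for all large }k.
\end{equation}

\subsection{Identification from Subgradients}

\begin{theorem}[{\cite[Theorem~4.2]{RTU}}]\label{thm:exact}
Let $x^k\to x^*\in\argmin f$. If $I(x^k)=I(x^*)$ for all large $k$, then $\dist(0,\partial f(x^k))\to0$. Under \ref{A1} and \ref{A2}, the converse is also true.
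\end{theorem}
\begin{proof}
$(\Longrightarrow)$ As in \cite{RTU}, fix $y^*\in\Lambda(x^*)$. The vectors $\sum_jy_j^*\nabla f_j(x^k)$ tend to zero and, by the max rule, belong to $\partial f(x^k)$ for all large $k$.

$(\Longleftarrow)$ Let $i\in I(x^*)$, and let $x$ be any point with $i\notin I(x)$. Then $f$ and $f_{-i}$ have the same value and the same active subfunctions at $x$, and hence the same subdifferential. So every $\xi\in\partial f(x)$ satisfies
$$\langle\xi,x-z_i\rangle\geq f_{-i}(x)-f_{-i}(z_i)=f(x)-f_{-i}(z_i)\geq\delta_i.$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exact}
i\notin I(x)\quad\implies\quad\dist(0,\partial f(x))\,\|x-z_i\|\geq\delta_i.
\end{equation}
Along $(x^k)$ this product tends to zero, so $i\in I(x^k)$ for all large $k$. Together with \eqref{eq:easy} for $\sigma_k=0$, this proves the claim.
\end{proof}

The next theorem contains \cite[Theorem~4.4]{RTU} as its final assertion. Its proof does not use Theorem~\ref{thm:exact}, and it allows $\varepsilon_k=0$.

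\begin{theorem}\label{thm:eps}
Let $x^*\in\argmin f$ satisfy \ref{A1} and \ref{A2}. There is a constant $C>0$ such that, whenever $x^k\to x^*$, $0\leq\varepsilon_k\to0$ and $\dist(0,\partial_{\varepsilon_k}f(x^k))\to0$, we have
\begin{equation}\label{eq:linear}
r_i(x^k)\leq C\varepsilon_k\quad\text{for all }i\in I(x^*)\text{ and all large }k.
\end{equation}
Consequently, for every $p>1$,
\begin{equation}\label{eq:identify}
\Big\{i\in I\colon f(x^k)-f_i(x^k)\leq\varepsilon_k^{(p-1)/p}\Big\}=I(x^*)\quad\text{for all large }k.
\end{equation}
\end{theorem}
\begin{proof}
Fix $i\in I(x^*)$ and put $b_i:=f(z_i)-f_{-i}(z_i)\geq\delta_i>0$. Given $x\in\Hilbert$, $\varepsilon\geq0$ and $\xi\in\partial_\varepsilon f(x)$, let
$$a:=r_i(x),\qquad t:=\frac{a}{a+b_i}\in[0,1),\qquad u:=(1-t)x+tz_i.$$
Convexity gives $f_j(u)\leq(1-t)f(x)+tf_{-i}(z_i)$ for $j\neq i$. Since $(1-t)a=tb_i$, the same bound holds for $j=i$:
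$$f_i(u)\leq(1-t)\big(f(x)-a\big)+t\big(f_{-i}(z_i)+b_i\big)=(1-t)f(x)+tf_{-i}(z_i).$$
Using the $\varepsilon$-subgradient inequality on the left and $f_{-i}(z_i)\leq f(x)-\delta_i$ on the right, we obtain
$$f(x)-t\|\xi\|\,\|x-z_i\|-\varepsilon\leq f(u)\leq f(x)-t\delta_i.$$
Multiplying by $a+b_i$ and rearranging yields
\begin{equation}\label{eq:key}
r_i(x)\,\big(\delta_i-\|\xi\|\,\|x-z_i\|-\varepsilon\big)\leq b_i\,\varepsilon.
\end{equation}
Now choose $\xi^k\in\partial_{\varepsilon_k}f(x^k)$ with $\xi^k\to0$. At $(x^k,\xi^k,\varepsilon_k)$, the bracket in \eqref{eq:key} tends to $\delta_i$, so it is eventually at least $\delta_i/2$. This proves \eqref{eq:linear} with $C:=\max_{i\in I(x^*)}2b_i/\delta_i$. Finally, $C\varepsilon_k\leq\varepsilon_k^{(p-1)/p}$ as soon as $\varepsilon_k\leq C^{-p}$, so \eqref{eq:linear} and \eqref{eq:easy} imply \eqref{eq:identify}.
\end{proof}

\begin{example}
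The order of the bound \eqref{eq:linear} cannot be improved. Take $f_1(x)=x$ and $f_2(x)=-x$ on $\mathbb{R}$, so that \ref{A1} and \ref{A2} hold at $x^*=0$. If $x^k=\varepsilon_k>0$, then $0\in\partial_{\varepsilon_k}f(x^k)$ and $r_2(x^k)=2\varepsilon_k$.
\end{example}

\begin{remark}
Inequalities \eqref{eq:exact} and \eqref{eq:key} hold at every $x\in\Hilbert$ and for every essential index, with no further assumptions. In particular, under \ref{A2} alone, they apply to each $i$ in the support of the unique multiplier, by Lemma~\ref{lem:delete}(b). This gives the partial identification under \ref{A2} noted in \cite[Remark~4.3]{RTU}.
\end{remark}

\subsection{Identification from the Saddle Reformulation}

The last result can be deduced from Theorem~\ref{thm:eps}. Here the multipliers are part of the data, however, and Lemma~\ref{lem:delete}(a) is all that is needed.

\begin{corollary}[{\cite[Corollary~4.5]{RTU}}]\label{cor:saddle}
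Let $(x^k,y^k)\in\Hilbert\times\Delta^N$ converge to a saddle point $(x^*,y^*)$ of \eqref{eq:saddle}, and put $\varepsilon_k:=f(x^k)-\phi(x^k,y^k)\geq0$. Then $\varepsilon_k\to0$, and $\nabla_x\phi(x^k,y^k)\in\partial_{\varepsilon_k}f(x^k)$ for all $k$. Under \ref{A1} and \ref{A2}, the identity \eqref{eq:identify} holds for every $p>1$.
\end{corollary}
\begin{proof}
By \eqref{eq:Lambda}, $x^*$ minimises $f$ and $\phi(x^*,y^*)=f(x^*)$, so $\varepsilon_k\to0$. As in \cite{RTU}, the inclusion follows from convexity: for all $u\in\Hilbert$,
$$f(u)\geq\phi(u,y^k)\geq f(x^k)-\varepsilon_k+\langle\nabla_x\phi(x^k,y^k),u-x^k\rangle.$$
Now assume \ref{A1} and \ref{A2}, and let $i\in I(x^*)$. Then $y_i^k\to y_i^*>0$ by Lemma~\ref{lem:delete}(a), and
$$\varepsilon_k=\sum_{j\in I}y_j^k\,r_j(x^k)\geq y_i^k\,r_i(x^k).$$
Hence $r_i(x^k)\leq2\varepsilon_k/y_i^*\leq\varepsilon_k^{(p-1)/p}$ for all large $k$. The opposite inclusion in \eqref{eq:identify} is \eqref{eq:easy}.
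\end{proof}

\section{Conclusion}

Under nondegeneracy and uniqueness of the multiplier, each active subfunction of \eqref{eq:minmax} is needed to hold up the optimal value. Convexity turns this fact into explicit inequalities which force the subfunction to be active, or nearly so, at nearly stationary points. Two limitations suggest further work.

\begin{itemize}
\item \textbf{Nonconvex Subfunctions.} The comparison between $x$ and $z_i$ relies on convexity, as do the statements in \cite{RTU}. The results of \cite{LW,DL} for exact subgradients do not require convex subfunctions. It would be interesting to have a version of \eqref{eq:key} for weakly convex ones.
\item \textbf{Computable Tolerances.} The constant $C$ depends on the points $z_i$, which are not known in advance. Estimating it during a run would allow the linear tolerance in \eqref{eq:linear} to be used in practice.
\end{itemize}

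\end{document}
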